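\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large A Sharp Simes Inequality for Sequential Tests of Multiple Hypotheses with a Common Filtration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far Simes' inequality can fail for sequential $p$-values formed from the running maxima of test supermartingales. Arbitrary dependence among $k$ $p$-values can inflate the size of Simes' test by a factor $\log k$. We show that if the null supermartingales share a filtration, which need not be known, then the worst-case size at nominal level $\alpha$ is $(1+o(1))\min\{1,\alpha\log\log k\}$. The lower bound is attained by Wald's statistic on streams that are individually i.i.d., with between-stream dependence that changes with the past. The upper bound comes from a maximal inequality: choosing after the fact among $L$ rules for stopping the streams costs a factor asymptotic to $\log L$. We apply these results to control the familywise error rate of closed testing under arbitrary sampling, and to find the limiting worst-case false discovery rate of the Benjamini--Hochberg procedure. Finally, we show that Simes' test needs no correction when the statistics are increasing in the data and the observation vectors are independent over time and associated across streams.
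\end{abstract}

\section{Introduction and background}\label{sec:intro}

Clinical trials with several endpoints and online experiments with many metrics both require testing $k$ hypotheses while data accumulate. A standard approach is to summarize the $j$th data stream by the sequential $p$-value\footnote{These are also called always-valid $p$-values. Throughout, ``sequential $p$-value'' means \eqref{pval}, and not the $p$-value of a general group sequential test.}
\begin{equation}\label{pval}
p_n^{(j)}=1\Big/\max_{0\le i\le n}M_i^{(j)},
\end{equation}
where $M^{(j)}$ is a likelihood ratio or another nonnegative statistic that is a supermartingale under the null hypothesis. These $p$-values are valid however sampling is stopped, and they never increase, so a rejection never has to be withdrawn. The rejection principle of \citet{BS16} reduces control of the familywise error rate (FWER) for data streams to a monotonicity condition and one probability inequality for the true hypotheses, uniform in the sample size. For Holm-type step-down procedures that inequality is Bonferroni's, and dependence does no harm. For the more powerful procedures of \citet{Hochberg88} and \citet{Hommel88} it is the inequality of \citet{Simes86}, which is also needed for false discovery rate (FDR) control by the procedure of \citet{BH95}, abbreviated BH. For dependent streams the available guarantee for Simes' test is that of \citet{Hommel83}, which costs a factor $\sum_{r=1}^k 1/r\sim\log k$.

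Hommel's bound ignores the fact that the streams usually come from the same sequence of subjects. If the subjects are independent and each statistic is a supermartingale with respect to its own stream, then the statistics are supermartingales in one filtration, whatever the dependence among a subject's responses. Our main result, Theorem~\ref{thm:simes}, is that a common filtration lowers the factor $\log k$ to $\log\log k$, and that this is sharp, including the leading constant~1. The filtration has only to exist. It need not describe the order in which the data are seen.

In Section~\ref{sec:max} we prove the maximal inequality on which the upper bounds rest. Section~\ref{sec:apps} applies it to Simes' test, closed testing and the BH procedure, and then removes the correction for increasing statistics under positive dependence. Section~\ref{sec:ex} gives examples, among them the least favorable streams that prove all our lower bounds. Section~\ref{sec:disc} discusses limitations.

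For fixed sample sizes, Simes' inequality was extended to positive dependence by \citet{Sarkar98} and \citet{BY01}. Sequential versions of the BH procedure were studied by \citet{BS20} and \citet{Johari22}, under independence or with the logarithmic correction. \citet{Tamhane21} study a group sequential Hochberg procedure, and \citet{Fischer24} treat positive dependence for sequential Monte Carlo $p$-values. A different approach uses the current values $M_n^{(j)}$ as e-values \citep{WR22,Xu21,deHeide26}. It needs no correction for dependence, but the sample sizes must be stopping times of a filtration in which the statistics are valid \citep{Choe24,WDR25}. \citet{Tavyrikov25} argue for using running maxima, show by example that BH can then exceed its nominal level, and restore control by shrinking each maximum separately. We find how large the excess can be under a common filtration, and give conditions under which there is none.

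Several ideas come from outside statistics. The exponential estimate in Section~\ref{sec:max} is the argument of \citet{Garsia73} for increasing processes with bounded potential. Using such estimates to bound a maximum of $L$ operators by $\log L$ is familiar in harmonic analysis \citep[e.g.,][]{KL20}. \citet{AS13} showed that the number of martingales in a family summing to one that cross a given level can be nearly geometric. Our lower bound reproduces this effect with i.i.d.\ streams and repeats it over many levels. Related counting functions, with iterated-logarithm bounds, occur in ergodic theory \citep{DQ04,ABM05}.

\section{A maximal inequality for sequential tests}\label{sec:max}

Consider data streams $X_1^{(j)},X_2^{(j)},\ldots$ and hypotheses $H^{(j)}$, $j=1,\ldots,k$, and let $\mT$ be the set of indices of the true hypotheses. Stream $j$ has a statistic $M_n^{(j)}\ge0$ with $M_0^{(j)}=1$. We regard it as defined for every $n$, whether or not the stream is sampled that far. We say that the statistics have a \emph{common filtration} if there is a filtration $(\mF_n)$ such that
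\begin{equation}\label{common}
M^{(j)}\mbox{ is an $(\mF_n)$-supermartingale for every $j\in\mT$.}
\end{equation}
Nothing is assumed about the false hypotheses. By Ville's inequality, the $p$-values \eqref{pval} of the true hypotheses are valid.

In this section all $k$ hypotheses are true. A \emph{stopping rule} is a vector $\tau=(\tau_1,\ldots,\tau_k)$ of possibly infinite $(\mF_n)$-stopping times, one for each stream. Define
$$W_n=\frac1k\sum_{j=1}^kM_n^{(j)},\qquad W(\tau)=\frac1k\sum_{j=1}^kM_{\tau_j}^{(j)}\ind\{\tau_j<\infty\}.$$
For a single rule, $P(W(\tau)\ge1/\alpha)\le\alpha$. If the best of $L$ rules is chosen after seeing the data, Bonferroni's inequality gives $L\alpha$. The following theorem replaces $L$ by about $\log L$.

\begin{theorem}\label{thm:max}
Suppose that all the hypotheses are true and \eqref{common} holds.
\begin{enumerate}
\item For any stopping rules $\tau^1,\ldots,\tau^L$, any $\alpha>0$ and any $x\ge1$,
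\begin{equation}\label{maxineq}
P\Big(\max_{1\le\ell\le L}W(\tau^\ell)\ge1/\alpha\Big)\le\alpha x\,(1+Le^{1-x}).
\end{equation}
In particular, this probability is at most $\alpha\{\log(eL)+\log\log(eL)+2\}$.
\item The supremum of this probability over all $k$, all such statistics and all sets of $L$ rules is $(1+o(1))\min\{1,\alpha\log L\}$ as $L\to\infty$, uniformly in $\alpha\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=1/(\alpha x)$ and $\sigma=\inf\{n\ge0:W_n>w\}$. Ville's inequality gives $P(\sigma<\infty)\le1/w$. Fix one rule $\tau$, set $A_{-1}=0$, and define the adapted nondecreasing process
$$A_n=\frac1k\sum_{j=1}^kM_{\tau_j}^{(j)}\ind\{\tau_j\le n,\ \tau_j<\sigma\}.$$
On $\{\sigma=\infty\}$ its limit $A_\infty$ equals $W(\tau)$. Optional sampling, applied to each stream, gives $EA_\infty\le1$ and
\begin{equation}\label{potential}
E(A_\infty-A_{n-1}\mid\mF_n)\le W_n\ind\{n<\sigma\}\le w.
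\end{equation}
For $a\ge0$ let $g(a)=E(A_\infty-a)^+$ and $\nu=\inf\{n:A_n>a\}$. Since $A_{\nu-1}\le a$, \eqref{potential} gives
$$g(a)\le\sum_{n\ge0}E\big[(A_\infty-A_{n-1})\ind\{\nu=n\}\big]\le wP(A_\infty>a).$$
The function $g$ is absolutely continuous, with $g'(a)=-P(A_\infty>a)$ almost everywhere. Hence $e^{a/w}g(a)$ is nonincreasing, and $g(a)\le e^{-a/w}$. By Markov's inequality,
$$P(A_\infty\ge xw)\le g((x-1)w)/w\le e^{1-x}/w.$$
Summing over the $L$ rules and adding $P(\sigma<\infty)$ proves \eqref{maxineq}. With $y=\log(eL)$ and $x=y+\log y$, the right side of \eqref{maxineq} is $\alpha(y+\log y)(1+1/y)\le\alpha(y+\log y+2)$. The lower bound in part~2 is proved in Section~\ref{sec:lf}.
\end{proof}

Some limit on the choice of stopping points is necessary. For independent, identically distributed statistics whose maxima have infinite mean, the average of the $k$ maxima tends to infinity with $k$.

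\section{Applications to procedures based on Simes' test}\label{sec:apps}

\subsection{Streams with only a common filtration}

\subsubsection{A sequential Simes inequality}

For nonempty $I\subseteq\{1,\ldots,k\}$, let $p_{n,(r)}^I$ be the $r$th smallest of the $p_n^{(j)}$, $j\in I$. Simes' statistic is
$$S_n(I)=\min_{1\le r\le|I|}\ |I|\,p_{n,(r)}^I/r,$$
which is nonincreasing in $n$. With $L$ ranging over the positive integers, define the nondecreasing sequence
\begin{equation}\label{cm}
c_m=\min\Big\{\sum_{r=1}^m\frac1r,\ \ \inf_{L\ge1,\ x\ge1}m^{1/L}\,x\,(1+Le^{1-x})\Big\}.
\end{equation}

\begin{theorem}\label{thm:simes}
\begin{enumerate}
\item If \eqref{common} holds and $|\mT|=m\ge1$, then for every $\alpha>0$,
\begin{equation}\label{simes}
P(S_n(\mT)\le\alpha\mbox{ for some }n)\le c_m\alpha.
\end{equation}
As $m\to\infty$, $c_m\le\log\log m+2\log\log\log m+O(1)$.
\item Let $s_k(\alpha)$ be the supremum of the probability in \eqref{simes} over all families of $k$ true hypotheses satisfying \eqref{common}. As $k\to\infty$, uniformly in $\alpha\in(0,1)$,
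$$s_k(\alpha)=\left\{1+O\left(\frac{\log\log\log k}{\log\log k}\right)\right\}\min\{1,\alpha\log\log k\}.$$
This remains true if each stream is required to be i.i.d.\ with the null distribution in \eqref{wald} below, and $M^{(j)}$ to be Wald's likelihood ratio for that testing problem.
\end{enumerate}
\end{theorem}

\begin{proof}
The first bound in \eqref{cm} is the inequality of \citet{Hommel83} for arbitrarily dependent valid $p$-values, applied at time $n$ with $n\to\infty$.

For the second, let $\lambda_\ell=m^{(\ell-1)/L}/\alpha$, $\ell=1,\ldots,L$. Let $\tau^\ell$ stop each of the $m$ true streams when its statistic first reaches $\lambda_\ell$. If $S_n(\mT)\le\alpha$, then for some $r$ at least $r$ of these statistics have reached $m/(r\alpha)$. Choose $\ell$ with $\lambda_\ell\le m/(r\alpha)\le m^{1/L}\lambda_\ell$. Averaging over the true streams,
$$W(\tau^\ell)\ge r\lambda_\ell/m\ge m^{-1/L}/\alpha,$$
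and \eqref{simes} follows from \eqref{maxineq}. Taking $L=\lceil\log m\,\log\log m\rceil$ makes $m^{1/L}=1+O(1/\log\log m)$, which gives the stated growth of $c_m$. The lower bound in part~2 is proved in Section~\ref{sec:lf}.
\end{proof}

\subsubsection{Closed testing}\label{sec:closed}

Consider the closed family of all intersections $H_I=\bigcap_{j\in I}H^{(j)}$ \citep{Marcus76}. It can be tested sequentially as follows.
\begin{enumerate}
\item\label{step1} Sample any of the active streams, in any amounts. If stream $j$ has now been sampled $n_j$ times, its $p$-value is $p_{n_j}^{(j)}$.
\item With $S(J)$ denoting Simes' statistic of these $p$-values, reject each $H_I$ such that $S(J)\le\alpha/c_{|J|}$ for all $J\supseteq I$.
\item\label{step3} Drop any streams, keeping their last $p$-values. Stop, or return to step~\ref{step1}.
\end{enumerate}
The choices in steps~\ref{step1} and~\ref{step3} are unrestricted, and the $n_j$ need not be stopping times.

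\begin{corollary}\label{cor:closed}
If \eqref{common} holds, then the probability that this procedure ever rejects a true $H_I$ is at most $\alpha$.
\end{corollary}

\begin{proof}
A true $H_I$ has $I\subseteq\mT$, so its rejection requires $S(\mT)\le\alpha/c_{|\mT|}$. For $n=\max_jn_j$ we have $S_n(\mT)\le S(\mT)$, and \eqref{simes} applies.
\end{proof}

Here \eqref{simes} plays the part of the probability condition in the rejection principle of \citet{BS16}. Since all intersections are covered, the simultaneous bounds of \citet{GS11} on the number of false discoveries also hold at all analyses at once. By part~2 of Theorem~\ref{thm:simes}, for fixed $\eps>0$ and large $k$ the constant $c_k$ cannot be replaced by $(1-\eps)\log\log k$.

\subsubsection{False discovery rate}

At nominal level $\alpha$, the BH procedure finds the largest $R$ such that at least $R$ of the $p$-values are at most $R\alpha/k$, and rejects the corresponding hypotheses. If $V$ of these are true, the false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$, and its mean is the FDR. Let $\mathrm{FDP}^*$ be the supremum of the FDP over all vectors of sample sizes $(n_1,\ldots,n_k)$.

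\begin{theorem}\label{thm:fdr}
Let $\psi(\delta)=\delta\{1+\log(1/\delta)\}$.
\begin{enumerate}
\item If \eqref{common} holds and $c_k\alpha\le1$, then $E(\mathrm{FDP}^*)\le\psi(c_k\alpha)$.
\item Fix $\delta\in(0,1)$ and let $\alpha=\delta/\log\log k$. The supremum of the FDR, over all deterministic sample sizes and all statistics satisfying \eqref{common}, with false hypotheses unrestricted, tends to $\psi(\delta)$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the linking argument of \citet{Su18}. If $V\ge1$ and $n=\max_jn_j$, then $S_n(\mT)\le|\mT|R\alpha/(kV)\le\alpha/\mathrm{FDP}$. So \eqref{simes} gives $P(\mathrm{FDP}^*>u)\le\min\{1,c_k\alpha/u\}$. Integrating over $u\in(0,1)$ proves part~1, and with it the upper bound in part~2. The lower bound is proved in Section~\ref{sec:lf}.
\end{proof}

\subsection{Streams with positive dependence}\label{sec:pos}

Write $X_n=(X_n^{(1)},\ldots,X_n^{(k)})$, with real components, and consider the following conditions.
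\begin{enumerate}[(a)]
\item The vectors $X_1,X_2,\ldots$ are independent.
\item Each $M_n^{(j)}$ is a nondecreasing function of $X_1^{(j)},\ldots,X_n^{(j)}$. For $j\in\mT$, $M^{(j)}$ is a supermartingale in the filtration generated by stream $j$.
\item For $j\in\mT$ and every $n$, $\mathrm{Cov}\{f(X_n^{(j)}),g(X_n)\}\ge0$ for all bounded nondecreasing $f$ and $g$.
\end{enumerate}
Condition~(b) holds for one-sided likelihood ratios in a natural exponential family and for mixtures of them. Condition~(c) follows from positive regression dependence, and also from association \citep{EPW67}. In particular it holds for normal vectors with nonnegative correlations \citep{Pitt82}.

\begin{theorem}\label{thm:pos}
Under (a)--(c), the BH procedure applied to \eqref{pval} has FDR at most $\alpha|\mT|/k$ at each fixed $n$, and so does the set of hypotheses it ever rejects. If the true streams alone satisfy (a)--(c), then \eqref{simes} and Corollary~\ref{cor:closed} hold with every $c_m$ replaced by~1.
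\end{theorem}

\begin{proof}
Fix a time $N$ and $j\in\mT$, and write $M=M^{(j)}$. By (b), the number $R$ of rejections at time $N$ is nondecreasing in the data. Thus $\Lambda=k/\{\alpha\max(R,1)\}$ is nonincreasing, and $H^{(j)}$ is rejected exactly when $\max_{n\le N}M_n\ge\Lambda$. Let $\nu$ be the first $n\le N$ with $M_n\ge\Lambda$, or $N$ if there is none. Then
\begin{equation}\label{telescope}
\Lambda\,\ind\{H^{(j)}\mbox{ rejected}\}\le M_\nu=1+\sum_{n=1}^N(M_n-M_{n-1})\,\ind\Big\{\max_{i<n}M_i<\Lambda\Big\}.
\end{equation}
Although $\nu$ is not a stopping time, each term of the sum has nonpositive mean. To see this, hold $X_1,\ldots,X_{n-1}$ fixed and let $\phi(X_n)$ be the expectation of the indicator over $X_{n+1},\ldots,X_N$. By (a), $\phi$ is nonincreasing. By (b), $M_n$ is an integrable nondecreasing function of $X_n^{(j)}$. Condition~(c), extended by truncation, gives
$$E\{(M_n-M_{n-1})\phi(X_n)\}\le E(M_n-M_{n-1})\,E\phi(X_n)\le0,$$
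where the expectations are conditional on $X_1,\ldots,X_{n-1}$.

Hence \eqref{telescope} yields
$$E\left[\frac{\ind\{H^{(j)}\mbox{ rejected}\}}{\max(R,1)}\right]\le\frac\alpha k,$$
and summing over $j\in\mT$ bounds the FDR. The rejection sets increase with $N$ and so are eventually constant, and dominated convergence extends the bound to their union. Finally, when BH is applied to the true streams alone, the FDR of that union is the probability in \eqref{simes}.
\end{proof}

With $c_m=1$, the elementary rejections in Section~\ref{sec:closed} are those of \citet{Hommel88}, which include those of \citet{Hochberg88}. Under (a)--(c), both procedures therefore control the FWER for any way of sampling, dropping and stopping the streams.

\section{Examples}\label{sec:ex}

\subsection{Delayed endpoints and shared controls}

Suppose that independent subjects each supply $k$ endpoints, and that endpoint $j$ is reported with lag $d_j$. At calendar time $t$ its sample size is $(t-d_j)^+$. A subject's early responses may predict the late ones, so in calendar time the statistics are generally not supermartingales in a common filtration. They are when indexed by subject, so Corollary~\ref{cor:closed} and Theorem~\ref{thm:fdr} apply.

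With fixed lags, each of $L$ prespecified calendar analyses is a deterministic stopping rule. Theorem~\ref{thm:max} then bounds the probability, under the global null, that the average of the current statistics reaches $1/\alpha$ at some analysis. The bound is $8.7\alpha$ for $L=100$ and $11.3\alpha$ for $L=1000$, using $x=7.5$ and $x=10$.

Next consider the maximum safe dose problem treated by \citet{BS16}. The responses $y_{nj}$ at doses $j=0,\ldots,k$ are independent with means $\mu_j$, and $H^{(j)}$ states that $\mu_j\le\lambda\mu_0$ for a fixed $\lambda>0$. Suppose that the responses lie in $[0,1]$. Put $X_n^{(j)}=y_{nj}-\lambda y_{n0}$ and
$$M_n^{(j)}=\int_0^\infty\exp\Big\{\theta\sum_{i=1}^nX_i^{(j)}-n\theta^2(1+\lambda)^2/8\Big\}\,\pi(d\theta)$$
for a probability measure $\pi$. Hoeffding's lemma gives (b). The vector $X_n$ is a nondecreasing function of the independent variables $-y_{n0},y_{n1},\ldots,y_{nk}$, so it is associated. Theorem~\ref{thm:pos} applies with no further assumption on the distributions.

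\subsection{Least favorable streams}\label{sec:lf}

We now prove the three lower bounds. The observations take the values $0,1,2$, and we test
\begin{equation}\label{wald}
P_0=(\tfrac14,\tfrac12,\tfrac14)\quad\mbox{against}\quad P_1=(0,\tfrac12,\tfrac12).
\end{equation}
The likelihood ratio of an observation equals its value. We describe one generic stream and omit its superscript, so Wald's statistic is $M_n=X_1\cdots X_n$. While $M_n>0$ we call $\log_2M_n$ the \emph{level} of the stream. It rises by 0 or 1 at each step.

The idea is to let the streams cross a target level in small batches. After a batch has crossed, a fair gamble transfers its share of the average $W_n$ to the streams still below. The same share can then be counted many times in Simes' statistic. If a gamble is lost, nothing is lost from $W_n$, and we try again at a higher level.

\subsubsection{Moves}

Let $\xi=(\xi_1,\xi_2,\ldots)$ be i.i.d.\ with law $P_0$. Given $\xi$, the $k$ streams will be independent copies of the generic stream. At step $n$ that stream sets $X_n$ equal to $\xi_n$, to $2-\xi_n$, or to a fresh draw from $P_0$. Its choice may depend on $\xi_1,\ldots,\xi_{n-1}$, its own past and its own randomization. In every case $X_n$ has law $P_0$ given the past of $\xi$ and of all the streams. So each stream is i.i.d., and \eqref{common} holds.

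A \emph{team} is an event $B$ determined by the past of the generic stream and of $\xi$. Its \emph{mass} at time $n$ is $E(M_n\ind_B\mid\xi)$, a function of $\xi_1,\ldots,\xi_n$. Its \emph{level distribution} is its mass at each level, normalized to sum to~1. The \emph{spread} is the difference between the highest and lowest levels that carry positive mass.

Suppose that, given $\xi$ and the stream's past, $X_n$ has the same law $(q_0,q_1,q_2)$ throughout a team. Then the team's mass is multiplied by $q_1+2q_2$. If this is positive, its level distribution is convolved with the Bernoulli law of mean $2q_2/(q_1+2q_2)$. We use three moves of this kind.
\begin{enumerate}[(i)]
\item In an \emph{idle step}, $X_n$ is a fresh draw. Masses are preserved, and the Bernoulli mean is $1/2$.
\item A \emph{duel} is between two disjoint teams that together carry all the mass. At each step let $u\le u'$ be their current masses. The lighter team sets $X_n=\xi_n$. The heavier sets $X_n=2-\xi_n$ with probability $u/u'$, and otherwise makes a fresh draw. The masses become $u\xi_n$ and $u'+u-u\xi_n$, so their sum is preserved. The duel ends when one mass is zero, which has conditional probability at least $1/4$ at each step. Each mass is a bounded martingale, so a team wins with probability equal to its initial share.
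\item A \emph{boost} from total mass $w$ to $w'\ge w$ is a duel against a fictitious team of mass $w'-w$. It ends with total mass $w'$ with probability $w/w'$, and otherwise with mass zero.
\end{enumerate}

For a large integer $x$ set
$$\eps=1/x,\qquad d=10x,\qquad b=x^8,\qquad\eta=1/(20x^3),\qquad m=x(x+2).$$
If a duel or boost has not ended after $d$ steps, we abort the construction. After aborting or finishing, all steps are idle.

\begin{lemma}\label{lem:rounds}
The following holds for all sufficiently large $x$. Start from total mass $w>0$ and spread at most $11b$. There is a sequence of moves, with at most $x^{10}e^x$ steps and at most $\lceil xe^{x+6}\rceil$ rounds, each round having a target level fixed before it is approached, such that with conditional probability at least $1-2e^{-x}$:
\begin{enumerate}
\item the moves end without aborting, with total mass $w$ and spread at most $10b$;
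\item some round has a target $h>b$ for which
\begin{equation}\label{arrive}
P(\mbox{the stream arrives at level $h$ during that round}\mid\xi)\ge xw2^{-h}.
\end{equation}
\end{enumerate}
Only arrivals after the target is fixed are counted in \eqref{arrive}.
\end{lemma}

\begin{proof}
A round has two parts.
\begin{enumerate}
\item Label the stream by its current level. Use duels to halve the set of labels carrying mass until one label remains. This takes at most $d\lceil\log_2(11b+1)\rceil\le b$ steps, so all the mass then lies at levels in some interval $[z,z+b]$ with $z\ge0$. Fix the target $h=z+2b+1$, and call the levels $h,h+1,\ldots$ \emph{high}.
\item Repeat the following cycle up to $m$ times. Idle until at least a fraction $\eps$ of the mass is high, and then hold a duel between the high team and the rest. Teams are fixed at the start of the duel. The round ends in failure if the high team wins, and it \emph{succeeds} if the high team loses all $m$ duels.
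\end{enumerate}

We first show that mass becomes high slowly. If $Y$ is binomial$(b,1/2)$, then for every integer $i$,
\begin{equation}\label{binom}
P(Y=i)\le\eta P(Y\le i)+\eta e^{-2x}.
\end{equation}
To prove this let $D=2/\eta$ and $\gamma=1/(16D)$, so that $D\le\gamma b$ for large $x$. If $i<(1/2-\gamma)b$, Hoeffding's inequality gives
$$P(Y=i)\le e^{-2\gamma^2b}=e^{-x^2/204800}\le\eta e^{-2x}.$$
If $(1/2-\gamma)b\le i\le b$, then for $i-D<a\le i$,
$$\frac{P(Y=a-1)}{P(Y=a)}=\frac{a}{b-a+1}\ge\frac{1-4\gamma}{1+4\gamma}\ge1-\frac1{2D}.$$
Hence $P(Y\le i)\ge(D/2)P(Y=i)$. This proves \eqref{binom}.

Count time $t$ from the start of the second part of the round. The \emph{lower team} is the team that was not high when the latest duel of this part began; before the first such duel it carries all the mass. Fix $\xi$. Let $Z_0$ have the level distribution at $t=0$. Obtain $Z_t$ by adding independent Bernoulli variables, one for each step, with the means applied to the lower team. This is defined for as long as that team has positive mass. Put $G_t=P(Z_t<h)$.

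If the latest duel began at time $s$, with $s=0$ initially, then the level distribution of the lower team at time $t$ is the law of $Z_t$ given $Z_s<h$. This follows by induction from the convolution rule, since $Z_t$ is nondecreasing. The high fraction of that team's mass is therefore $1-G_t/G_s$.

The first $b$ steps are idle and have $G_t=1$. After them $Z_t$ contains an independent binomial$(b,1/2)$ summand. Conditioning on the other summands and using \eqref{binom},
$$G_t-G_{t+1}\le P(Z_t=h-1)\le\eta G_t+\eta e^{-2x}.$$
Thus
\begin{equation}\label{slow}
G_{t+1}\ge(1-2\eta)G_t\quad\mbox{whenever }G_t\ge e^{-2x}.
\end{equation}
As long as \eqref{slow} applies, a duel won by the lower team leaves a high fraction of at most $2\eta d=\eps^2$. Each idle period then ends with a high fraction in $[\eps,\eps+\eps^2]$. Consequently, up to and including the next step,
$$G_t\ge(1-\eps-\eps^2)^m(1-\eps^2)\ge(1-\eps-2\eps^2)^m\ge e^{-x-6}\ge e^{-2x}.$$
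By induction, \eqref{slow} applies throughout the second part of the round.

Next we bound the length of a round. After $8b$ idle steps, $G_t$ would be at most the probability that a binomial$(8b,1/2)$ variable is at most $2b$. This is at most $e^{-b}<e^{-2x}$, so there are fewer than $8b$ idle steps. The duels of the second part take at most $md\le b$ steps. A round therefore lasts at most $10b$ steps. Unless aborted, it leaves total mass $w$ and spread at most $10b$, so another round can begin.

In each idle period, mass at least $(\eps-\eps^2)w$ arrives at level $h$. A stream arrives there at most once, and $M_n=2^h$ when it does. In a successful round, $2^h$ times the probability in \eqref{arrive} is therefore at least $m(\eps-\eps^2)w\ge xw$.

Finally, the lower team wins each duel within $d$ steps with conditional probability at least
$$1-\eps-\eps^2-(3/4)^d\ge1-\eps-2\eps^2.$$
So a round that reaches its second part succeeds with conditional probability at least $e^{-x-6}$. Run rounds until one succeeds, up to $\lceil xe^{x+6}\rceil$ of them. This takes at most $x^{10}e^x$ steps. The probability that all fail without aborting is at most $e^{-x}$. The probability of aborting is at most $x^{10}e^x(3/4)^{10x}\le e^{-x}$.
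\end{proof}

\subsubsection{The lower bounds}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:max} and~\ref{thm:simes}]
Let $x$ be large, and let $k$ satisfy $\log k\ge x^{11}e^x$. Given $\alpha\in(0,1)$, put
$$w=\max\Big\{1,\frac1{\alpha(x-1)}\Big\},\qquad a=\lfloor\log_2w\rfloor.$$
First let all the streams copy $\xi_n$ until their common statistic reaches $0$ or $2^a$. The latter has probability $2^{-a}$. In that case boost the mass to $w$. This succeeds within $d$ steps with probability at least $2^a/w-(3/4)^d$, where $2^a/w>1/2$, and leaves spread at most $d$. Then apply Lemma~\ref{lem:rounds}. With probability at least $(1-3e^{-x})/w$, some round satisfies \eqref{arrive}, with target $h\le a+d+x^{10}e^x$.

Let $N$ be the number of streams whose arrival is counted in \eqref{arrive}. Given $\xi$, it is binomial with mean at least $kxw2^{-h}\ge\sqrt k$. By Chebyshev's inequality, $N$ is at least $1-1/x$ times its mean except with probability $x^2/\sqrt k\le e^{-x}$. Hence, with probability at least
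\begin{equation}\label{lower}
(1-4e^{-x})\min\{1,\alpha(x-1)\},
\end{equation}
we have $2^hN/k\ge(x-1)w\ge1/\alpha$.

On this event $N$ of the $p$-values are at most $2^{-h}\le N\alpha/k$, so Simes' test rejects. The choice
\begin{equation}\label{xk}
x=\lfloor\log\log k-11\log\log\log k\rfloor
\end{equation}
satisfies $x^{11}e^x\le\log k$, and \eqref{lower} gives the lower bound in Theorem~\ref{thm:simes}.

For Theorem~\ref{thm:max}, take $x=\lfloor\log L-2\log\log L\rfloor$ and $k$ sufficiently large. For large $L$ there are at most $L$ rounds. Let $\tau^\ell$ stop each stream when it arrives at the target of round $\ell$ after that target has been fixed, and never if there is no such arrival. On the same event, $W(\tau^\ell)\ge2^hN/k\ge1/\alpha$ for some $\ell$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fdr}]
Take $x$ as in \eqref{xk}, and let $\lceil k/x\rceil$ of the hypotheses be false. Fix an integer $I\ge1$ and put $w_i=\delta^{-i/I}$, $i=0,\ldots,I$. For the true streams, apply Lemma~\ref{lem:rounds} at mass $w_0=1$, boost to $w_1$, apply the lemma again, and continue until a boost fails or stage $I$ is complete. This is over by a deterministic time $n_1=O(x^{10}e^x)=o(\log k)$.

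Let $i^*$ be the last stage reached, so that $P(i^*\ge i)=1/w_i+o(1)$. By the lemma and Chebyshev's inequality, with probability tending to~1 that stage has a target $h\in(b,n_1]$ reached by
$$N\ge(1-o(1))\,kxw_{i^*}2^{-h}$$
true streams by time $n_1$. Put $r=\lceil k/(\alpha2^h)\rceil$ and $s=(r-N)^+$. Since $h>x^8$, we have $s\le\lceil k/x\rceil$. Since $h=o(\log k)$, we have $r\to\infty$.

Let the false streams take the value 1 up to time $n_1$. From then on let $s$ of them take the value 2, and the others the value 1. At time $2n_1$, at least $N+s\ge r$ of the $p$-values are at most $2^{-h}\le r\alpha/k$. So BH rejects at least $N$ true hypotheses and at most $s$ false ones, and
$$\mathrm{FDP}\ge\frac N{N+s}=\min\{1,N/r\}\ge(1-o(1))\,\delta w_{i^*}.$$
The lower limit of the FDR is therefore at least
$$\delta+\delta\sum_{i=0}^{I-1}w_i\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)=\delta\{1+I(1-\delta^{1/I})\},$$
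which tends to $\psi(\delta)$ as $I\to\infty$.
\end{proof}

\section{Discussion}\label{sec:disc}

The correction that Simes' test needs for the $p$-values \eqref{pval} depends on what is assumed. None is needed under conditions (a)--(c). Under a common filtration alone it is asymptotically $\log\log k$. With no relation between the filtrations, any joint law of the $p$-values with the right marginals can occur, because one may draw the $p$-values first and then each stream given its $p$-value. For exactly uniform $p$-values this brings back Hommel's $\log k$.

Our constants are sharp only asymptotically. Taking $(L,x)=(100,7.5)$ and $(150,8)$ in \eqref{cm} gives $c_k<9.5$ for $k=10^4$ and $c_k<10$ for $k=10^6$, against Hommel's $9.8$ and $14.4$. Thus \eqref{simes} improves on his bound numerically only when there are thousands of streams, whereas Theorem~\ref{thm:pos} removes the correction for every $k$. The lower bounds require far larger $k$, and the best constants for moderate $k$ remain unknown.

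The dependence among the least favorable streams changes with the past. We do not know whether the inflation stays bounded in $k$ for a fixed likelihood ratio test when the vectors $X_n$ are i.i.d., with arbitrary dependence among their components. Our results also do not cover error spending boundaries, or statistics such as the sequential $t$-test that are martingales only in a reduced filtration, for which \eqref{common} can fail.

\end{document}
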